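# How Many Guided Samples Give Away the Other Classes in Masked Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a masked discrete diffusion model with classifier-free guidance (CFG) is only ever asked for one class. We ask how many of its samples an observer needs in order to learn about the other classes, which it may never generate. With exact scores and exact simulation, we show that in every dimension $D$ guidance subtracts a nonnegative penalty for each token pattern shared with the other classes. This proves a precise form of a conjecture of He, Rojas and Tao. These penalties can be measured. If the requested class has a token of its own, then $\Theta(D^{2k})$ samples are necessary and sufficient to decide whether a given $k$-token pattern occurs in the other classes. Estimating the pattern's class posterior to accuracy $\varepsilon$ takes $D^{\Theta(\log(1/\varepsilon))}$ samples in the worst case. For any class over at least three tokens whose one-token conditionals are bounded below, $K$ well-separated hidden strings can be recovered exactly from $(DK)^{O(\log 2K)}$ samples, and a single string from $\Theta(D^2\log D)$. Sampling from the tilted distribution that motivates CFG would make all these tasks exponentially hard in $D$.

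## 1 Introduction

Masked discrete diffusion models generate a sequence by revealing its tokens in a random order (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2023). Conditional generation is commonly sharpened by classifier-free guidance (Ho and Salimans, 2021), which Nisonoff et al. (2024) adapted to these models by tilting the reverse transition rates.

Guidance compares the requested class with the full data distribution, so data from every class takes part in producing each sample. The intended target is a tilted distribution that moves mass away from regions where classes overlap. If the requested class is disjoint from the rest, this target is just the class distribution, and it contains no information about the other classes.

The actual sampler behaves differently. He, Rojas and Tao (2025) solved the guided dynamics for one and two tokens. With one token, the output is the tilted distribution. With two, it also responds to overlaps between marginals, and they conjectured that guidance favors the more private regions of a class in every dimension. We study the statistical problem that this dependence creates, through two questions.

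> **Question 1.** Where do the other classes appear in the sampled distribution of a long sequence?

They appear as penalties. Each partial string that occurs in both the requested class and another class lowers the weight of every string containing it by the same amount. All penalties have the same sign, so they cannot cancel.

> **Question 2.** How many generated samples does it take to learn about the other classes?

Polynomially many in the sequence length $D$, using only finished samples. We find the exact order $D^{2k}$ for detecting a $k$-token pattern. Measuring how common the pattern is turns out to be harder: the exponent of $D$ must grow like $\log(1/\varepsilon)$, even for one token. We also recover entire strings of the other classes. Throughout, we use the following model.

**Assumption 1.** The data distribution on $\{1,\dots,n\}^D$ is $p=a\mu+(1-a)\nu$ with $0<a<1$. Here $\mu=p(\cdot|z)$ is the requested class and $\nu$ is the mixture of all other classes. The observer knows $\mu$, the guidance strength $w>0$, and the fixed constants in each statement. The observer receives $m$ independent outputs of the guided sampler, run with exact scores and no discretization error.

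**Paper Organization.** Section 2 sets up the sampler. Section 3 answers Question 1, and Section 4 answers Question 2. Section 5 works through an example, and Section 6 concludes. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Preliminaries

### 2.1 Notations

A *pattern* $\xi$ assigns tokens to a set $\operatorname{dom}\xi$ of positions and leaves the rest masked. Its size is $|\xi|=|\operatorname{dom}\xi|$, and strings are patterns of size $D$. We write $\xi\preceq\eta$ if $\eta$ extends $\xi$, and $\mu(\xi)$ for the marginal probability of $\xi$.

Let $\mathcal K=\{\xi:\mu(\xi)>0\}$. All sums over patterns range over $\mathcal K$. A pattern in $\mathcal K$ is *shared* if $\nu(\xi)>0$. On $\mathcal K$, define the class posterior and its power
$$h(\xi)=p(z|\xi)=\frac{a\mu(\xi)}{p(\xi)},\qquad H=h^w .$$
The letter $C$ denotes positive constants that depend only on the parameters declared fixed.

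### 2.2 Masked Discrete Diffusion Models with CFG

The sampler starts from the empty pattern, and time $t$ runs from $T$ down to $0$. If $\eta\in\mathcal K$ extends $\xi$ by one token, the guided rate (Nisonoff et al., 2024; He, Rojas and Tao, 2025) is
$$\hat Q^{z,w}_t(\eta,\xi)=\frac{e^{-t}}{1-e^{-t}}\Big(\frac{p(\eta)}{p(\xi)}\Big)^{-w}\Big(\frac{\mu(\eta)}{\mu(\xi)}\Big)^{1+w}=\frac{e^{-t}}{1-e^{-t}}\,\frac{\mu(\eta)}{\mu(\xi)}\,\frac{H(\eta)}{H(\xi)} .$$
All other jumps have rate zero. The time factor is common to all jumps and is not integrable at $0$. Hence the sampled distribution $q$ is the final law of the jump chain.

For $w=0$, the jump chain $Y_0,\dots,Y_D$ reveals a sample of $\mu$ in uniformly random order. Its kernel and marginals are
$$P(\xi,\eta)=\frac{\mu(\eta)}{(D-|\xi|)\mu(\xi)},\qquad \mathbb P(Y_{|\eta|}=\eta)=\mu(\eta)\binom D{|\eta|}^{-1}.$$
For $w>0$, the kernel is $P(\xi,\eta)H(\eta)/PH(\xi)$, where $PH(\xi)=\sum_\eta P(\xi,\eta)H(\eta)$. The tilted distribution is $p^{z,w}\propto\mu H$. The letter $Y$ always denotes the unguided chain.

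## 3 Analysis of the Sampled Distribution in Any Dimension

### 3.1 Penalties on shared patterns

Put $\theta(\xi)=H(\xi)/PH(\xi)$ for $|\xi|<D$, and $\theta(x)=H(x)$ for strings. Define
$$r(\eta)=a^{-w}\,\mathbb E\Big[\prod_{j<|\eta|}\theta(Y_j)\,\Big|\,Y_{|\eta|}=\eta\Big],\qquad c(\eta)=r(\eta)\big(1-\theta(\eta)\big)\binom D{|\eta|}^{-1}.$$
For an incomplete pattern, $1/\theta$ is the factor by which guidance accelerates unmasking. This acceleration is what produces the penalties.

**Theorem 3.1.** Under Assumption 1, for every $D$ and every string $x$,
$$q(x)=\mu(x)\Big(a^{-w}-\sum_{\eta\preceq x}c(\eta)\Big).\tag{1}$$
Moreover, $c(\eta)\ge0$, and $c(\eta)=0$ unless $\eta$ is shared.

The next statement is immediate from (1).

**Corollary 3.2.** Let $x,y$ be in the support of $\mu$. If every shared pattern contained in $x$ is also contained in $y$, then $q(x)/\mu(x)\ge q(y)/\mu(y)$.

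**Remark 3.3 (The privacy conjecture).** The conjecture of He, Rojas and Tao does not specify how regions are ranked by privacy when $D>2$. Corollary 3.2 proves it in every dimension when they are ranked by inclusion of shared patterns.

Ranking them only by the positions of these patterns fails already for $D=2$. Take $a=1/2$, let $\mu$ be uniform on $\{11,22\}$, and let $\nu$ put masses $1-2\epsilon,\epsilon,\epsilon$ on $31,23,32$. The string $11$ has one shared token and $22$ has two. Yet $q(11)/q(22)\to(1+3^{-w})/2<1$ as $\epsilon\to0$.

### 3.2 Measuring the penalties

Let $\xi\in\mathcal K$ have domain $S$ of size $k\ge1$. Let $u$ be a pattern on $S$ that differs from $\xi$ at every position. For $B\subseteq S$, let $\xi^B$ equal $u$ on $B$ and $\xi$ on $S\setminus B$. We call $u$ a *decoy* for $\xi$ if $\nu(\xi^B)=0$ for all $B\ne\emptyset$.

Writing $y$ for the tokens outside $S$, suppose that for some $\delta\in(0,1)$,
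$$\mu(\xi^B,y)\ge\delta^{|B|}\mu(\xi,y)\quad\text{for all }B,y.\tag{2}$$
Define
$$\phi_{\xi,u}(\xi^B,y)=(-1)^{|B|+1}\frac{\mu(\xi,y)}{\mu(\xi^B,y)}$$
when $\mu(\xi,y)>0$, and set $\phi_{\xi,u}=0$ on all other strings. The observer can compute this statistic, and $|\phi_{\xi,u}|\le\delta^{-k}$.

**Proposition 3.4.** If (2) holds and $u$ is a decoy for $\xi$, then
$$\mathbb E_q\phi_{\xi,u}=\sum_{\eta\succeq\xi}c(\eta)\mu(\eta).$$
This is zero if $\nu(\xi)=0$. In all cases it is at least
$$\binom Dk^{-1}\mu(\xi)\,\big(a\mu(\xi)\big)^{w(k-1)}\big(1-h(\xi)^w\big).\tag{3}$$

## 4 Analysis of the Sample Complexity

Our first two results allow arbitrary other classes, provided there is one token that they do not use.

**Assumption 2.** There are a token $*$, called the *marker*, and a constant $\delta\in(0,1)$ such that:

1. no string in the support of $\nu$ contains $*$;
2. $\mu(X_i=*\mid X_{\setminus i}=x_{\setminus i})\ge\delta$ for every position $i$ and every $x$ in the support of $\mu$.

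For every nonempty marker-free $\xi\in\mathcal K$, the all-marker pattern on its domain is then a decoy satisfying (2). For example, $\mu$ may be uniform on the strings that contain a marker, with $\delta=1/n$. In that case the classes are disjoint, and no string of $\nu$ is ever generated.

### 4.1 Detecting a pattern

**Theorem 4.1.** Fix $k\ge1$, $w$, $\delta$ and $\beta>0$. Let $\xi$ be a marker-free pattern of size $k$ with $a\mu(\xi)\ge\beta$. Under Assumptions 1 and 2:

1. $CD^{2k}$ samples suffice to decide between $\nu(\xi)=0$ and $(1-a)\nu(\xi)\ge\beta$ with error probability at most $1/3$.
2. Suppose $n\ge3$ and $D\ge C$. For every such $\mu$ and $a$, there are marker-free $\nu,\nu'$ with $\nu(\xi)=0$ and $\nu'(\xi)=2^{1-k}$ for which every test with error probability at most $1/3$ needs $D^{2k}/C$ samples.

**Remark 4.2 (Origin of the exponent).** Guidance switches off once a marker is revealed, which typically takes a bounded number of jumps. With probability of order $D^{-k}$, these jumps cover all positions of $\xi$. Proposition 3.4 shows that this rare event leaves a bias of the same order in the finished sample.

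### 4.2 Estimating a class posterior

Given $\mu$, the jump chain depends on the other classes only through $h$, so $h$ is the natural quantity to estimate. When $a$ is known, $h(\xi)$ determines the frequency $\nu(\xi)$.

**Theorem 4.3.** Fix $n,k,w,\delta,\beta$, and let $0<\varepsilon\le1/2$. Under Assumptions 1 and 2:

1. If $D\ge2$, $|\xi|=k\ge1$ and $a\mu(\xi)\ge\beta$, then $D^{C\ln(1/\varepsilon)}$ samples suffice to estimate $h(\xi)$ within $\varepsilon$ with probability at least $2/3$.
2. Let the tokens be $\{*,1,2\}$, let $\mu$ be uniform on $\{*,1\}^D$, and let $a=1/2$. Let $\xi$ be the token $1$ at the first position. For every sufficiently small $\varepsilon$ and all $D\ge D_0(\varepsilon,w)$, an estimator with this guarantee for all marker-free $\nu$ needs $D^{\ln(1/\varepsilon)/C}$ samples.

**Remark 4.4 (Presence versus frequency).** A token of any fixed positive frequency is detected with $O(D^2)$ samples. No single power of $D$ suffices to measure that frequency to every fixed accuracy.

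### 4.3 Recovering whole strings

The next result needs no marker. The other classes may use every token at every position.

**Theorem 4.5.** Fix $n\ge3$, $w$, $\delta$, $\beta\in(0,1/2]$ and $\gamma\in(0,1]$. Suppose that under $\mu$, every token has conditional probability at least $\delta$ at every position, given the other positions. Suppose that the support $\mathcal X$ of $\nu$ consists of at most $K$ strings at pairwise Hamming distance at least $\gamma D$. Assume $a\ge\beta$ and $(1-a)\nu(x)\ge\beta/K$ on $\mathcal X$. Put $k=1+\lceil 8\gamma^{-1}\ln(2K-1)\rceil$.

1. If $D\ge4k/\gamma$, an observer who knows $K$ can recover $\mathcal X$ exactly, with probability at least $2/3$, from $(2K)^{C\ln 2K}D^{2k}\ln D$ samples.
2. For $K=1$ this bound is $O(D^2\ln D)$. For every such $\mu$ and $a$, and $D\ge C$, at least $D^2\ln D/C$ samples are necessary in the worst case over the hidden string.

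Two closely related samplers reveal far less. One is an exact sampler of $p^{z,w}$. The other is left-to-right CFG (Sanchez et al., 2023), which follows a prefix $\xi$ by the token $v$ with probability proportional to $\mu(v|\xi)H(\xi,v)$.

**Proposition 4.6.**

1. We have $\mathrm{TV}(p^{z,w},\mu)\le\mu(\operatorname{supp}\nu)$. This is at most $(1-\delta)^D$ under Assumption 2, and at most $K(1-\delta)^D$ in the setting of Theorem 4.5.
2. Suppose $\nu,\nu'$ satisfy Assumption 2 with the same $\mu$ and $a$, and have the same joint law on the first $\ell$ positions. Then their left-to-right CFG outputs are within $(1-\delta)^\ell$ in total variation.

**Remark 4.7 (Normalization does not stop the leak).** Rojas et al. (2025) remove the acceleration by normalizing the guided rates at each position. With modified penalties, Theorem 3.1 and Proposition 3.4 hold for their sampler as well (Appendix B). So do the upper bounds in Theorems 4.1 and 4.5.

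## 5 A Numerical Example

Let $D=2$, $w=1$ and $a=5/6$. Let $\mu$ be uniform on the five strings over $\{*,1,2\}$ that contain a marker, and let $\nu$ be the point mass at $12$. The exact probabilities are as follows.

| $x$ | $(*,*)$ | $(1,*)$ | $(2,*)$ | $(*,1)$ | $(*,2)$ |
|---|---|---|---|---|---|
| $p^{z,w}(x)$ | $1/5$ | $1/5$ | $1/5$ | $1/5$ | $1/5$ |
| $q(x)$ | $2/9$ | $1/6$ | $2/9$ | $2/9$ | $1/6$ |

The mean of $\phi$ for the token $1$ at the first position is $q(*,*)-q(1,*)=1/18$. The same holds for the token $2$ at the second position. For the other two marker-free one-token patterns, the mean is zero. These four numbers spell out the hidden string $12$, although $q(12)=0$.

## 6 Conclusions

Guidance penalizes the patterns that a class shares with other classes, and the random unmasking order exposes every position to these penalties. Finished samples therefore reveal the other classes at polynomial cost, even when every sample belongs to the requested class.

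**Future Work.** Our results concern the ideal sampler and do not constitute a practical attack. The constants deteriorate quickly with $k$, and the decoder in Theorem 4.5 uses exhaustive search. We do not know the optimal exponent in that theorem for $K\ge2$, or whether it extends to two-token vocabularies. The effects of score error and parallel unmasking also remain open.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv, 2024.
- A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.
- N. Carlini et al. Extracting training data from diffusion models. USENIX Security, 2023.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.
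- A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv, 2017.
- M. Hasan et al. Discrete Feynman-Kac correctors. arXiv:2601.10403, 2026.
- Y. He, K. Rojas, M. Tao. What exactly does guidance do in masked discrete diffusion models. arXiv:2506.10971, 2025.
- J. Ho, T. Salimans. Classifier-free diffusion guidance. NeurIPS workshop, 2021.
- F. Koulischer, G. Van De Velde, F. Remy, C. Develder, T. Demeester. Online class posteriors for interpretable and controllable discrete diffusion. arXiv:2611.03454, 2026.
- C.-K. Lee, P. Jeha, J. Frellsen, P. Lio, M. Albergo, F. Vargas. Debiasing guidance for discrete diffusion with sequential Monte Carlo. arXiv:2502.06079, 2025.
- G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. ICML, 2025.
- A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. arXiv, 2023.
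- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
- H. Nisonoff, J. Xiong, S. Allenspach, J. Listgarten. Unlocking guidance for discrete state-space diffusion and flow models. arXiv, 2024.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- K. Rojas, Y. He, C.-H. Lai, Y. Takida, Y. Mitsufuji, M. Tao. Improving classifier-free guidance in masked diffusion: low-dim theoretical insights with high-dim impact. arXiv:2507.08965, 2025.
- G. Sanchez et al. Stay on topic with classifier-free guidance. arXiv, 2023.
- A. Wigderson, A. Yehudayoff. Population recovery and partial identification. FOCS, 2012.
- X. Wu, J. Zhang, Z. S. Wu. Leveraging model guidance to extract training data from personalized diffusion models. arXiv:2410.03039, 2024.

## A Additional Related Work

**Theory of Guidance.** Bradley and Nakkiran (2024) and Chidambaram et al. (2024) showed that continuous guidance does not sample the tilted distribution. The closest work to ours is He, Rojas and Tao (2025), whose formulas for the sampled distribution are the cases $D\le2$ of (1). Lee et al. (2025) and Hasan et al. (2026) use path weights to correct discrete guidance, and the product formula (4) below is a jump-chain form of such Feynman–Kac weights. The martingale structure of the reciprocal class posterior, used in Lemma B.1, was exploited for Gaussian diffusion by Li and Jiao (2025). Our contributions are the expansion over shared patterns, the statistic that measures it, and the sample complexities.

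**Information Leakage.** Extraction attacks look for training examples among a model's outputs (Carlini et al., 2023), sometimes steering it toward them with guidance (Wu, Zhang and Wu, 2024). Koulischer et al. (2026) compute class posteriors from the predictions of the conditional and unconditional networks. Our observer sees neither the unconditional network nor any intermediate state, and the recovered strings need never be generated.

**Population Recovery.** Two of our tools are adapted from population recovery, where the observations depend linearly on the unknown distribution. Isolating a string by a few coordinates is an idea used by Wigderson and Yehudayoff (2012). The extrapolation in Lemma D.1 follows the complex-analytic approach of Moitra and Saks (2013), Polyanskiy, Suresh and Wu (2017), and De, O'Donnell and Servedio (2017).

## B Properties of the Sampled Distribution

Write $\theta_j=\theta(Y_j)$, and let $W=q/\mu$ on the support of $\mu$.

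**Lemma B.1.** We have $H\le\theta\le1$, with $\theta=1$ on patterns that are not shared. For $|\xi|=k$,
$$H(\xi)=\mathbb E\Big[\prod_{j=k}^D\theta_j\,\Big|\,Y_k=\xi\Big].$$
If $k\ge1$, then $(a\mu(\xi))^{w(k-1)}\le r(\xi)\le a^{-w}$.

*Proof.* Let $P_i$ be the kernel that reveals a given masked position $i$ according to $\mu$, so that $P$ is the average of the $P_i$. Then
$$P_i(1/h)(\xi)=\sum_{v:\,\mu(\xi,v)>0}\frac{p(\xi,v)}{a\mu(\xi)}\le\frac1{h(\xi)}.$$
The map $t\mapsto t^{-w}$ is convex and decreasing, so $H\le P_iH\le1$ by Jensen's inequality. This gives $H\le\theta\le1$. If $\xi$ is not shared, then $H(\xi)=1$ and hence $\theta(\xi)=1$.

The formula for $H$ follows from $H=\theta\,PH$ by backward induction. The bounds on $r$ follow from $H\le\theta\le1$, from $H(\emptyset)=a^w$, and from $h(\eta)\ge a\mu(\xi)$ for $\eta\preceq\xi$. ∎

*Proof of Theorem 3.1.* The density of the guided path with respect to the unguided path is
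$$\prod_{j<D}\frac{H(Y_{j+1})}{PH(Y_j)}=a^{-w}\prod_{j=0}^D\theta_j.$$
Therefore
$$W(x)=a^{-w}\,\mathbb E\Big[\prod_{j=0}^D\theta_j\,\Big|\,Y_D=x\Big].\tag{4}$$
Now expand
$$\prod_{j=0}^D\theta_j=1-\sum_{j=0}^D(1-\theta_j)\prod_{i<j}\theta_i.$$
Given $Y_D=x$, the pattern $Y_j$ is uniform among the $\binom Dj$ subpatterns of $x$ of size $j$. Given $Y_j$, the earlier path is independent of $Y_D$. Taking expectations gives (1), and Lemma B.1 gives the properties of $c$. ∎

*Proof of Proposition 3.4.* Substitute (1) into $\mathbb E_q\phi_{\xi,u}$. The constant $a^{-w}$ cancels in the alternating sum, leaving
$$\mathbb E_q\phi_{\xi,u}=\sum_\eta c(\eta)\sum_y\mu(\xi,y)\sum_{B\subseteq S}(-1)^{|B|}\mathbf 1[\eta\preceq(\xi^B,y)].$$
If $\operatorname{dom}\eta$ misses a position of $S$, the innermost sum vanishes. If it contains $S$ and $\eta$ is shared, only $B=\emptyset$ can contribute, because $u$ is a decoy. The sum over $y$ is then $\mu(\eta)\mathbf 1[\eta\succeq\xi]$. This proves the identity. If $\nu(\xi)=0$, no extension of $\xi$ is shared, so the mean is zero.

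For the lower bound, restrict to paths with $Y_k=\xi$ and telescope:
$$\sum_{\eta\succeq\xi}c(\eta)\mu(\eta)=a^{-w}\sum_{j\ge k}\mathbb E\Big[\mathbf 1_{Y_j\succeq\xi}(1-\theta_j)\prod_{i<j}\theta_i\Big]\ge a^{-w}\,\mathbb E\Big[\mathbf 1_{Y_k=\xi}\prod_{i<k}\theta_i\Big(1-\prod_{j\ge k}\theta_j\Big)\Big].$$
By the Markov property and Lemma B.1, the right side equals $\binom Dk^{-1}\mu(\xi)r(\xi)(1-H(\xi))$, which is at least (3). ∎

**Normalized guidance.** This sampler picks a uniform masked position $i$ and then moves with kernel $P_i(\xi,\eta)H(\eta)/P_iH(\xi)$. For $j<D$, replace $\theta_j$ by $H(Y_j)/P_iH(Y_j)$, where $i$ is the position revealed next. Use these factors in $r$, and use their average over $i$ in place of $\theta(\eta)$ in $c$.

The Jensen bound above holds for each $i$ separately. Given $Y_j$, the next position is independent of $Y_D$ and of the earlier path. Both product identities still hold by telescoping. The three proofs therefore apply unchanged.

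## C Proofs for Detection and Recovery

Both lower bounds in this appendix rest on one lemma. Let $G$ be the set of strings with at least $\delta D/2$ markers.

**Lemma C.1.** Fix $k,w,\delta,\beta$. Let $\nu,\nu'$ satisfy Assumption 2 with the same $\mu$ and the same $a\ge\beta$. Suppose they agree on every pattern whose domain does not contain a given set $S$ of size $k\ge1$. Then for $D\ge C$,
$$q(G^c),\ q'(G^c)\le Ce^{-\delta D/8},\qquad \mathrm{KL}\big(q'(\cdot|G)\,\|\,q(\cdot|G)\big)\le CD^{-2k}.$$

*Proof.* Under $\mu$, the number of markers stochastically dominates $\mathrm{Bin}(D,\delta)$. Since $q,q'\le a^{-w}\mu$, the Chernoff bound gives the first claim.

Fix $x\in G$ with $\mu(x)>0$, and condition on $Y_D=x$. Let $\tau<D$ be the number of tokens revealed before the first marker. For $j>\tau$ we have $\theta_j=\theta'_j=1$. In particular, (4) gives
$$W(x)\ge a^{-w}\theta(\emptyset)\,\mathbb P(\tau=0)\ge\delta/2.$$

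We bound $|\theta_j-\theta'_j|$ according to how many positions of $S$ are masked in $Y_j$.

- If at least two are masked, the difference is zero.
- If exactly one is masked, then $H=H'$ and $|PH-PH'|\le1/(D-j)$ at $Y_j$. Also $PH'\ge\delta$, since $H'=1$ after a marker. So the difference is at most $1/(\delta(D-j))$.
- If none is masked, the difference is at most $1$.

In each case it is at most $\delta^{-1}\mathbb P(S\subseteq\operatorname{dom}Y_{j+1}\mid Y_0,\dots,Y_j)$. Hence
$$|W(x)-W'(x)|\le a^{-w}\delta^{-1}\sum_{j<D}\mathbb P(\tau\ge j,\ S\subseteq\operatorname{dom}Y_{j+1}).$$

The event $S\subseteq\operatorname{dom}Y_{j+1}$ has probability $\binom{j+1}k/\binom Dk$. Given the times at which the positions of $S$ are revealed, the other positions appear in uniform order. At least $j-k$ of them are among the first $j$, and at least a fraction $\delta/4$ of the positions outside $S$ carry markers when $D\ge4k/\delta$. Thus the sum is at most
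$$\binom Dk^{-1}\sum_{j\ge k-1}\binom{j+1}k(1-\delta/4)^{j-k}\le CD^{-k}.$$

It follows that $|q'/q-1|\le CD^{-k}$ on $G$. The same bound, with a larger constant, holds for the ratio of the conditioned laws. We conclude using $\mathrm{KL}\le\chi^2$. ∎

*Proof of Theorem 4.1.* (1) Use the all-marker decoy. If $\nu(\xi)=0$, then $\mathbb E_q\phi=0$. If $(1-a)\nu(\xi)\ge\beta$, then $h(\xi)\le1/(1+\beta)$, and (3) gives $\mathbb E_q\phi\ge D^{-k}/C$. Since $|\phi|\le\delta^{-k}$, Hoeffding's inequality shows that thresholding the mean of $CD^{2k}$ samples succeeds.

(2) Extend $\xi$ to a marker-free string. At each position of $S=\operatorname{dom}\xi$, choose a second non-marker token. Let $\nu'$ be uniform on the strings obtained by switching an even number of these positions to the second token. Let $\nu$ be the analogue for an odd number.

These laws have the stated values on $\xi$, and they agree on all patterns that miss a position of $S$. By Lemma C.1 and Pinsker's inequality,
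$$\mathrm{TV}(q^{\otimes m},q'^{\otimes m})\le Cme^{-\delta D/8}+C\sqrt{mD^{-2k}}.$$
A successful test requires this to be at least $1/3$, which forces $m\ge D^{2k}/C$. ∎

*Proof of Theorem 4.5.* (1) Here (2) holds for every pair $(\xi,u)$, and $\mu(\xi)\ge\delta^{|\xi|}$. Put
$$\Delta=D^{-k}\delta^k(\beta\delta^k)^{w(k-1)}\big(1-(1+\beta/K)^{-w}\big).$$
Suppose $1\le|\xi|\le k$ and $u$ is a decoy. By Proposition 3.4, the mean of $\phi_{\xi,u}$ is at least $\Delta$ if $\xi$ occurs in $\mathcal X$, and is zero otherwise.

There are at most $k(n^2D)^k$ pairs $(\xi,u)$ of size at most $k$. By Hoeffding's inequality, with probability at least $2/3$ all their empirical means have error less than $\Delta/2$, provided
$$m\ge8\delta^{-2k}\Delta^{-2}\ln\big(6k(n^2D)^k\big).$$
Since $k\le C\ln2K$, the stated sample size is enough. We work on this event.

A *candidate* is a nonempty set of at most $K$ strings at pairwise distance at least $\gamma D$. Call a candidate *consistent* if the following holds for every pair $(\xi,u)$ of size at most $k$ such that $u$ is a decoy relative to that candidate: the empirical mean exceeds $\Delta/2$ exactly when $\xi$ occurs in the candidate. The true set is consistent. It remains to show that two different candidates $\mathcal X_1,\mathcal X_2$ cannot both be consistent.

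By symmetry, assume there is $x\in\mathcal X_1\setminus\mathcal X_2$. Let $\mathcal O=(\mathcal X_1\cup\mathcal X_2)\setminus\{x\}$. By the triangle inequality, at most one member of $\mathcal O$ is at distance less than $\gamma D/2$ from $x$.

Say that a choice $(i,u_i)$ with $u_i\ne x_i$ *eliminates* $y$ if $y_i\notin\{x_i,u_i\}$. Since $n\ge3$, one choice eliminates a nearest member of $\mathcal O$. At most $2K-2$ members remain, each at distance at least $\gamma D/2$ from $x$.

As long as at most $\gamma D/4$ positions have been used, a uniformly random choice at a fresh position eliminates each remaining member with probability at least
$$\frac\gamma4\cdot\frac{n-2}{n-1}\ge\frac\gamma8.$$
So some choice eliminates a fraction at least $\gamma/8$ of them. After at most $k$ choices in total, none remain.

Let $\xi$ be the restriction of $x$ to the chosen positions. No member of $\mathcal O$ contains any $\xi^B$, including $\xi$ itself. Thus $u$ is a decoy relative to both candidates, while $\xi$ occurs only in $\mathcal X_1$. They cannot both be consistent.

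(2) Let $q_0$ be the sampled distribution when the hidden string is $11\cdots1$. Let $q_i$ be the one obtained when its $i$th token is changed to $2$. The token $3$ is a marker for all these instances. Lemma C.1 with $S=\{i\}$ gives
$$\mathrm{KL}\big(q_i(\cdot|G)\,\|\,q_0(\cdot|G)\big)\le CD^{-2}.$$
By Fano's inequality, a uniform $i\in\{1,\dots,D\}$ is identified with probability at most
$$\frac{CmD^{-2}+\ln2}{\ln D}+Cme^{-\delta D/8}.$$
For this to reach $2/3$, we need $m\ge D^2\ln D/C$. ∎

*Proof of Proposition 4.6.* (1) Draw $X\sim\mu$ and accept it with probability $H(X)$. Conditional on acceptance, its law is $p^{z,w}$. Rejection has probability at most $\mu(\operatorname{supp}\nu)$, which bounds the total variation. The two explicit bounds follow by revealing the tokens one at a time.

(2) The two samplers have identical transitions during the first $\ell$ steps and after any marker. Each step produces a marker with probability at least $\delta$, since $H=1$ after a marker and $H\le1$ otherwise. We can therefore couple them to agree unless the first $\ell$ tokens contain no marker. ∎

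## D Proofs for Estimation

### D.1 Upper bound

**Lemma D.1.** For $R>1$ and an integer $J\ge1$, there is a real polynomial $\pi(j)=\sum_{i<J}\pi_i\binom ji$ such that $|\pi_i|\le2^{i+1}$ and
$$|\pi(j)-\mathbf 1_{j=0}|\le R^{j-J}\quad\text{for all integers }j\ge0.$$

*Proof.* Let $f(t)=\big(\frac{R^2-t}{R^2(1-t)}\big)^J$. Then $f(0)=1$, and $|f|=R^{-J}$ on the circle $|t|=R$. Define $\pi(j)=-\operatorname{Res}_{t=1}t^{j-1}f(t)$, which is a real polynomial in $j$ of degree less than $J$. The residue theorem gives
$$\mathbf 1_{j=0}-\pi(j)=\frac1{2\pi\mathrm i}\oint_{|t|=R}t^{j-1}f(t)\,dt,$$
and the approximation bound follows. In particular, $|\pi(j)|\le2$ for $j<J$. Since $\pi_i$ is the $i$th forward difference of $\pi$ at $0$, we get $|\pi_i|\le2^{i+1}$. ∎

*Proof of Theorem 4.3(1).* If $\xi$ contains a marker, then $h(\xi)=1$, so assume it does not. Put $\rho=1-\delta$. We will choose integers $k\le L\le D$ and $J\ge1$ at the end.

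**Step 1: estimate individual penalties.** Define $s=r\theta$. Set $g(\eta)=r(\eta)-s(\eta)$ for $\eta\ne\emptyset$, and $g(\emptyset)=-s(\emptyset)$. Then $|g|\le a^{-w}$, and $g$ vanishes on patterns containing a marker. Let
$$\lambda(\eta)=\mu(\eta)g(\eta)\binom D{|\eta|}^{-1},\qquad F(\eta)=\sum_{\zeta\succeq\eta}\lambda(\zeta).$$
Summing (1) over $x$ gives $F(\emptyset)=-1$. For other marker-free $\eta$, Proposition 3.4 identifies $F(\eta)$ as the mean of a known statistic. Its empirical mean $\hat F(\eta)$ has expected absolute error at most $\delta^{-|\eta|}m^{-1/2}$.

Fix a marker-free $\eta$ of size $l\le L$. Let $A_j$ be the sum of $\lambda(\zeta)$ over its extensions of size $l+j$. The probability that $Y_{l+j}$ extends $\eta$ and is marker-free gives the bound
$$|A_j|\le a^{-w}\mu(\eta)\binom{l+j}l\binom Dl^{-1}\rho^j.$$
Take $\pi$ from Lemma D.1 with $R=\rho^{-1/2}$. Counting intermediate patterns gives
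$$\sum_j\pi(j)A_j=\sum_{i<J}\pi_i\sum_{\substack{\zeta\succeq\eta\text{ marker-free}\\|\zeta|=l+i}}F(\zeta).\tag{5}$$
The left side approximates $A_0=\lambda(\eta)$. Define $\hat g(\eta)$ by replacing $F$ with $\hat F$ on the right side of (5) and multiplying by $\binom Dl/\mu(\eta)$.

The inner sum has at most $(nD)^i$ terms, and $\sum_j\binom{l+j}l\rho^{j/2}=(1-\sqrt\rho)^{-l-1}$. Therefore
$$\mathbb E|\hat g(\eta)-g(\eta)|\le b_1+\frac{b_2}{\mu(\eta)},\qquad b_1=\frac{a^{-w}\rho^{J/2}}{(1-\sqrt\rho)^{L+1}},\quad b_2=\frac{(2nD/\delta)^{L+J}}{\sqrt m}.$$

**Step 2: recover the acceleration factors.** For $\eta\ne\emptyset$, the number $r(\eta)$ is the average of $s$ over the patterns obtained by masking one token of $\eta$. Together with $s(\emptyset)=-g(\emptyset)$ and $s(\eta)=r(\eta)-g(\eta)$, this determines $r$ and $s$ from $g$.

Run this recursion with $\hat g$. Subpatterns of $\eta$ have $\mu$-probability at least $\mu(\eta)$. By induction, the expected errors of $\hat r(\eta)$ and $\hat s(\eta)$ are each at most $(L+1)(b_1+b_2/\mu(\eta))$.

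Let $\hat\theta$ be $\hat s/\hat r$ clipped to $[0,1]$, with $\hat\theta=0$ if $\hat r\le0$. Then
$$r\,|\hat\theta-\theta|\le|\hat r-r|+|\hat s-s|.\tag{6}$$
Without clipping, this follows from $r\hat\theta-s=\hat\theta(r-\hat r)+\hat s-s$. If $\hat s>\hat r>0$, use $r-s\le(r-\hat r)+(\hat s-s)$. If $\hat s<0$ or $\hat r\le0$, use $0\le s\le r$. On patterns containing a marker, set $\hat\theta=\theta=1$.

**Step 3: recover the posterior.** With the samples held fixed, define
$$\hat H(\xi)=\mathbb E\Big[\prod_{l=k}^L\hat\theta(Y_l)\,\Big|\,Y_k=\xi\Big].$$
Truncating the product in Lemma B.1 at $L$ costs at most $\rho^{L-k}\mathbf 1_{L<D}$, since every factor after a marker equals one. The remaining error is at most
$$\sum_{l=k}^L\mathbb E\Big[|\hat\theta-\theta|(Y_l)\prod_{k\le j<l}\theta_j\,\Big|\,Y_k=\xi\Big].$$

For $\eta\succeq\xi$ of size $l$, keep only the paths through $\xi$ in the definition of $r(\eta)$. This gives
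$$r(\eta)\ge\binom lk^{-1}r(\xi)\,\mathbb E\Big[\prod_{k\le j<l}\theta_j\,\Big|\,Y_k=\xi,\ Y_l=\eta\Big].$$
Also $\mathbb E[1/\mu(Y_l)\mid Y_k=\xi]\le n^L/\mu(\xi)$. Combining these bounds with (6) and averaging over the samples,
$$\mathbb E|\hat H(\xi)-H(\xi)|\le\rho^{L-k}\mathbf 1_{L<D}+\frac{2(L+1)^{k+2}}{r(\xi)}\Big(b_1+\frac{n^Lb_2}{\mu(\xi)}\Big).$$

Here $a,\mu(\xi)\ge\beta$ and $r(\xi)\ge\beta^{w(k-1)}$. The map $t\mapsto t^{1/w}$ is Hölder continuous on $[0,1]$, so it suffices to estimate $H(\xi)$ within $\varepsilon^{C_0}$ for a suitable constant $C_0$.

Take $L=\min\{D,\ k+\lceil C_1\ln(1/\varepsilon)\rceil\}$, then $J=\lceil C_2\ln(1/\varepsilon)\rceil$, and then $m\ge D^{C_3\ln(1/\varepsilon)}$. If $C_1,C_2,C_3$ are chosen large enough in this order, the expected error is at most $\varepsilon^{C_0}/3$. Markov's inequality completes the proof. ∎

### D.2 Lower bound

*Proof of Theorem 4.3(2).* Fix an integer $J\ge1$. We construct two laws $\nu$ whose posteriors differ by $e^{-CJ}$, while their sampled distributions are within $O_J(D^{-J/2})$ in total variation. Constants $C$ depend only on $w$.

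**Step 1: a solvable family.** For $0\le i\le J$, put $y_i=\frac14+\frac i{4J}$ and $t_i=y_i/(1+y_i)\in[\frac15,\frac13]$. Let $\alpha\in\mathbb R^{J+1}$ be nonnegative with $\|\alpha\|_1\le1$, and define $\nu_\alpha$ as follows. With probability $\alpha_i$, the tokens are independent, each equal to $1$ with probability $t_i$ and to $2$ otherwise. With the remaining probability, all tokens equal $2$.

A pattern of $j\ge1$ ones has posterior $1/(1+o_j)$, where $o_j=\sum_i\alpha_i(2t_i)^j$. The guided chain reveals positions in uniform order. After $j-1$ ones and no marker, its next token is $1$ with probability
$$\sigma_j=\frac1{1+(1+o_j)^w}\le\frac12.$$
After the first marker, the remaining tokens are fair coin flips. Let $\tau$ be a random variable with $\mathbb P(\tau\ge j)=\sigma_1\cdots\sigma_j$. Its law does not depend on $D$, and the initial run of ones has length $\min(\tau,D)$.

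**Step 2: match the moments of $\tau$.** Define $\Phi=(\Phi_0,\dots,\Phi_J)$ by $\Phi_0(\alpha)=o_1$ and
$$\Phi_l(\alpha)=\mathbb E\binom\tau l=\sum_{j\ge l}\binom{j-1}{l-1}\sigma_1\cdots\sigma_j,\qquad 1\le l\le J.$$
We use the $\ell^1$ norm on the domain and the $\ell^\infty$ norm on the range. At $\alpha=0$ we have $\sigma_j=1/2$ and $\partial\ln\sigma_j/\partial o_j=-w/2$. The identity $\sum_j\binom{j-1}{l-1}t^j=(t/(1-t))^l$ then gives
$$\partial_i\Phi_0(0)=\frac{2y_i}{1+y_i},\qquad \partial_i\Phi_l(0)=-w(y_i+y_i^2+\dots+y_i^l).$$

We claim that $\|\Phi'(0)^{-1}\|\le e^{CJ}$. Suppose $\|\Phi'(0)v\|_\infty\le1$, and put $M_l=\sum_iv_it_iy_i^l$. Then $|M_0|\le1/2$, and for $1\le l\le J$,
$$|M_l+M_{l-1}|=\Big|\sum_iv_iy_i^l\Big|\le\frac2w.$$
So $|M_l|\le CJ$ for all $l\le J$. The Lagrange polynomial of the node $y_i$ expresses $v_it_i$ as a linear combination of $M_0,\dots,M_J$. The absolute values of its coefficients sum to at most
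$$\frac{(3/2)^J(4J)^J}{i!\,(J-i)!}\le(12e)^J.$$
Hence $\|v\|_1\le e^{CJ}$, which proves the claim.

On a complex $\ell^1$ ball about $0$ whose radius depends only on $w$, all $|\sigma_j|\le2/3$. There $\Phi$ is holomorphic and bounded by $2^J$. By Cauchy's estimates, there is a radius $R=e^{-CJ}<1$ such that
$$\|\Phi'(0)^{-1}\Phi'(\alpha)-I\|\le1/2\quad\text{for }\|\alpha\|_1\le R.$$

Let every entry of $\alpha$ equal $R'=R/(2J+2)$. The real ball of radius $R'$ about $\alpha$ consists of nonnegative vectors of norm at most $R$. By the contraction mapping theorem, its image contains the ball of radius $R'/(2\|\Phi'(0)^{-1}\|)$ about $\Phi(\alpha)$.

We can therefore choose an admissible $\alpha'$ with the same $\Phi_1,\dots,\Phi_J$ and with $|o_1-o_1'|\ge e^{-CJ}$. Since $0\le o_1,o_1'\le1$, we get $|h(\xi)-h'(\xi)|\ge e^{-CJ}/4$.

**Step 3: compare the sampled distributions.** Encode the token $1$ as $+1$ and the marker as $-1$, and let $\hat q(S)=\mathbb E_q\prod_{i\in S}x_i$. A product involving one of the fair coin flips has mean zero. So for $|S|=l\ge1$,
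$$\hat q(S)=\binom Dl^{-1}\mathbb E\Big[\Big(\binom\tau l-\binom\tau{l-1}\Big)\mathbf 1_{\tau<D}\Big]+\mathbb P(\tau\ge D).$$
The first $J$ moments of $\tau$ match, and $\mathbb P(\tau\ge j)\le2^{-j}$ under both laws. Hence $\sum_{|S|\le J}(\hat q(S)-\hat q'(S))^2$ is exponentially small in $D$.

For larger sets, $|\hat q(S)|\le e_l$, where $e_l$ is the probability that a fixed set of size $l$ lies among the first $\min(\tau+1,D)$ revealed positions. The sequence $e_l$ is nonincreasing. Since $\sigma_j\le1/2$, every binomial moment of $\tau$ is at most $1$, and so $\binom Dle_l\le\mathbb E\binom{\tau+1}l\le2$. Consequently
$$\sum_{|S|>J}\hat q(S)^2\le2\sum_{l>J}e_l\le4D\binom D{J+1}^{-1}=O_J(D^{-J}),$$
and the same holds for $q'$. Parseval's identity and the Cauchy–Schwarz inequality give $\mathrm{TV}(q,q')=O_J(D^{-J/2})$.

Finally, take $J=\lfloor\ln(1/\varepsilon)/C\rfloor$, with $C$ large enough that $|h(\xi)-h'(\xi)|>2\varepsilon$. For small $\varepsilon$ we have $J\ge1$. A successful estimator distinguishes $q$ from $q'$, so $m\,\mathrm{TV}(q,q')\ge1/3$. For all sufficiently large $D$ this gives $m\ge D^{J/3}$, as required. ∎
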